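# Minimax Particle Certificates for CVaR in Probabilistic Control Barrier Functions with Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic control barrier function (CBF) filter uses $n$ particles to bound the Conditional Value at Risk (CVaR) of the barrier increment, at risk level $\alpha$ and with failure probability $\delta$. Echigo et al. gave such a certificate for Lipschitz control-affine systems with Gaussian uncertainty. For these systems we determine the smallest possible margin, up to universal constants, among all methods that place their particles before evaluating them. The result holds in every noise dimension $D$, provided $n\ge4$, $\delta\le0.1$ and $\ln(1/\delta)\le\max\{n\alpha,\min(\sqrt n,100^D)\}$. When $D\le\ln n$ and $\ln(1/\delta)\le n\alpha$, the optimal margin per unit Lipschitz constant has order $n^{-1/2-1/D}\sqrt{\ln(1/\delta)/(D\alpha)}$. Certificates that see only independent samples of the increment cannot beat $n^{-1/2}$. Our certificate is a weighted sample CVaR on particles generated offline, so the filter remains convex.

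## I. Introduction

CBFs turn a safety requirement into a constraint on the next control input. Under Gaussian estimation error and process noise, this constraint can only be imposed in probability. A convex way to do so is to require a nonpositive CVaR of the barrier increment. This CVaR is estimated from particles, and the estimation error is paid for by a margin that excludes some safe inputs.

Echigo, van Wijk, Mestres, Daş, Burdick and Ames [1] observe that the increment is a Lipschitz function of a Gaussian vector and is therefore sub-Gaussian. Their main result [1, Theorem 2] bounds its CVaR from i.i.d. samples. The tail correction in that bound is $O((n\ln n)^{-1/2})$, but the total overestimate has order $\alpha^{-1}\sqrt{\ln(1/\delta)\ln n/n}$ for a Gaussian increment (Section IV). Their program also needs $n>\ln(2/\delta)/(2\alpha^2)$, and in general its output must be verified on fresh particles.

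We keep their assumptions on the system, but use the Lipschitz representation itself and choose the joint law of the particles. Our results concern this setting and do not extend to arbitrary sub-Gaussian variables.

**Related Works.** The bound in [1] builds on Thomas and Learned-Miller [2]. Other CVaR bounds from i.i.d. values use Wasserstein distances [3], reductions to mean estimation [4], empirical likelihood [5] and robust estimation [6]. All are subject to the $n^{-1/2}$ barrier. He and Wang [7] obtain faster mean-square rates for CVaR by randomized quasi-Monte Carlo, in fixed dimension and under regularity conditions.

For Lipschitz integrals on bounded domains, the exponent $1/2+1/D$ is due to Bakhvalov [8]. Kunsch and Rudolf [9] found the optimal dependence on $\delta$, with dimension-dependent constants; see also [10]. Random positive cubature that is exact on a prescribed space is studied in [11], and subdivided lattice cubes are used for Gaussian targets in [12]. Bizeul and Klartag [13] found the rate $\ln D/\ln n$ for Lipschitz regression in Gaussian space, and a similar quantity appears below. We know of no earlier CVaR bound that is sharp jointly in $n,D,\alpha,\delta$.

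**Statement of Contributions.** In the parameter range stated in the abstract:

1. We construct positively weighted particles whose sample CVaR has error at most a universal multiple of the rate (2). The main ingredient is an exponential inequality for polynomial approximation (Lemma 3). The range includes risk levels far below $1/n$.
2. We prove a matching lower bound for every certificate with non-adaptively placed particles.
3. We certify all control inputs on one particle set when $\ln(1/\delta)+n_u\ln(3n^2)\le n\alpha$, where $n_u$ is the input dimension.

Section II sets up the problem. Section III proves the results, and Section IV compares them with earlier certificates.

## II. Problem Setup

Consider one step of the system
$$x^+=f(x)+g(x)u+d,\qquad u\in\mathcal U\subset\mathbb R^{n_u}.$$
Here $f$ and $g$ have Lipschitz constants $L_f$ and $L_g$, and $\mathcal U$ is compact with $u_{\max}=\max_{\mathcal U}\|u\|$. The following assumptions are those of [1].

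**Assumption 1.** The vectors $x\sim\mathcal N(\mu_x,\Sigma_x)$ and $d\sim\mathcal N(\mu_d,\Sigma_d)$ are independent, with known moments.

**Assumption 2.** The barrier $h$ is convex and $L_h$-Lipschitz. The safe set is $\{h\le0\}$.

Write $(x,d)$ as an affine image of a standard Gaussian vector $\xi\in\mathbb R^D$, where $D=\operatorname{rank}\Sigma_x+\operatorname{rank}\Sigma_d$. Let $\nu$ be the law of $\xi$. For $\gamma\in[0,1]$, the increment $\Delta h=h(x^+)-\gamma h(x)$ is a function $\phi_u(\xi)$. As in [1, Theorem 1], it has Lipschitz constant
$$\sigma=L_h\sqrt{(L_f+L_gu_{\max}+\gamma)^2\lambda_{\max}(\Sigma_x)+\lambda_{\max}(\Sigma_d)}.$$
Every $\sigma$-Lipschitz function $\phi$ arises in this way: take $h(x)=x_1$, $f=(\phi,0,\dots,0)$, $g=0$, $\gamma=0$, $x=\xi$ and $d=0$.

For a finite measure $\mu$ of mass greater than $\alpha$, define, following [14],
$$\Psi_\mu(\theta)=\theta+\frac1\alpha\int(\phi-\theta)_+\,d\mu,\qquad \rho_\mu(\phi)=\min_\theta\Psi_\mu(\theta).\tag{1}$$
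Any $q$ with $\mu(\phi>q)\le\alpha\le\mu(\phi\ge q)$ is a minimizer. We write $\rho=\rho_\nu$, so that $\rho(\phi_u)=\operatorname{CVaR}_\alpha(\Delta h)$. If $\rho(\phi_u)\le0$, then $\mathbb P(\Delta h\le0)\ge1-\alpha$.

An *$n$-particle certificate* draws a random seed $\omega$, places at most $n$ points $\xi_i(\omega)$ anywhere in $\mathbb R^D$, and returns a measurable function $U$ of $\omega$ and the values $\phi(\xi_i)$. It is *valid* if $\mathbb P(U<\rho(\phi))\le\delta$ for every $\sigma$-Lipschitz $\phi$.

Set
$$\ell=\ln\frac1\delta,\qquad t=\ln\Big(1+\sqrt{\frac{\ell}{n\alpha}}\Big),\qquad \Lambda=\min\{D,\ln n\},\qquad \kappa=\frac{\Lambda}{\ln(eD/\Lambda)}.$$
The optimal margin will be $\sigma W$, where
$$W=\frac{t\,n^{-1/D}}{\sqrt{K+t}},\qquad K=\min\Big\{\Lambda,\ \kappa+\ln\frac e\alpha\Big\}.\tag{2}$$

**Assumption 3.** We have $n\ge4$, $D\ge1$, $0<\alpha<1$, $0<\delta\le0.1$, and one of the following:

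- **(S)** $\ell\le n\alpha$ (sampled tail);
- **(R)** $n\alpha<\ell\le\min\{\sqrt n,100^D\}$ (rare tail).

Then $K\ge1$. For $\delta=0.1$ and $n\ge6$, every $D$ and every $\alpha$ is allowed.

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. We write $\Phi$ for the normal distribution function, $\bar\Phi=1-\Phi$, and $\chi(y)=e^y-1-y$.

## III. Proposed Approach

We sample particles subject to exact polynomial moment constraints. A polynomial can then be subtracted from the integrand without changing the sampling error. The analysis chooses this polynomial, and the filter never computes it.

### A. Concentration of the Barrier Function Increment

The first two lemmas are standard in substance.

**Lemma 1 (Tail Decay).** Let $\phi$ be 1-Lipschitz with $\nu(\phi>\theta)\le a\le1/2$. For $y\ge0$,
$$\nu(\phi>\theta+y)\le\nu(\phi>\theta)\exp\Big(-\frac y2\max\big\{\sqrt{\ln(e/a)},\,y\big\}\Big).$$
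Moreover, for $\psi=(\phi-\theta)_+$ and $|\lambda|\le\sqrt{\ln(e/a)}/4$,
$$\int\chi(\lambda\psi)\,d\nu\le\frac{8\lambda^2\,\nu(\psi>0)}{\ln(e/a)}.$$

*Proof.* We may assume $\nu(\phi>\theta)=\bar\Phi(z)$ with $0\le z<\infty$. Gaussian isoperimetry [15] gives
$$\nu(\phi>\theta+y)\le\bar\Phi(z+y)=\bar\Phi(z)\exp\Big(-\int_z^{z+y}H\Big),\qquad H=\Phi'/\bar\Phi.$$
The function $H$ is increasing, and $H(s)\ge\max\{s,\sqrt{2/\pi}\}$ for $s\ge0$. Hence
$$\ln(e/a)\le1+\ln2+zH(z)\le4H(z)^2,$$
which proves the first claim. It follows that $\int\psi^j\,d\nu\le\nu(\psi>0)\,j!\,(2/\sqrt{\ln(e/a)})^j$. Summing the exponential series proves the second. ∎

A *box* is a product of possibly unbounded intervals. For a box $Q$, put $p_Q=\nu(Q)$ and $\nu_Q=\nu(\cdot\mid Q)$. Let $s_Q$ be the smaller of $1$ and twice its longest side.

**Lemma 2 (Transport to a Box).** The coordinatewise increasing map $T_Q$ that carries $\nu$ to $\nu_Q$ is $s_Q$-Lipschitz.

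*Proof.* It suffices to treat an interval of Gaussian mass $p$ and length $L$, with mass $p_0$ to its left. The function $I=\Phi'\circ\Phi^{-1}$ is concave and nonnegative, and $I(y)\le y\sqrt{2\ln(1/y)}$. Put $J(y)=I(p_0+py)/p$. Then $T'=(I/J)\circ\Phi$, and concavity gives $J\ge I$. Also $J(y)/y$ is nonincreasing, so
$$L=\int_0^1\frac{dy'}{J(y')}\ge\frac{y\ln(1/y)}{J(y)}.$$
For $y\le1/2$ this yields $I/J\le L\sqrt{2/\ln2}\le2L$. Reflection handles $y\ge1/2$. ∎

Projection onto polynomials of degree below $k$ leaves a 1-Lipschitz function with a residual of variance at most $1/k$. That residual need not have exponential moments. We repair this by adding squared polynomials at every scale.

**Lemma 3 (Exponential Polynomial Approximation).** Let $\psi:\mathbb R^D\to\mathbb R$ be 1-Lipschitz, let $k\ge1$ be an integer, and let $|\lambda|\le\sqrt k/8$. There is a polynomial $v$ of degree at most $2k-2$ such that
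$$\int\chi(\lambda\psi-v)\,d\nu\le\frac{C\lambda^2}{k}\int\|\nabla\psi\|^2\,d\nu.$$

*Proof.* Expectations are under $\nu$. Put $F=\lambda\psi$ and $b=\mathbb E\|\nabla F\|^2/k\le1/64$. The Hermite components $F^{(i)}$ satisfy $\sum_i i\|F^{(i)}\|_2^2=kb$, and the Ornstein–Uhlenbeck operator $P_\tau$ multiplies $F^{(i)}$ by $e^{-i\tau}$. For $j\ge0$ define
$$\tau_j=2^j/k,\qquad y_j=F-P_{\tau_j}F,\qquad F_j=y_{j+1}-y_j.$$
Let $q_j$ be the projection of $F_j$ onto degrees below $k$. The Hermite expansion gives
$$\|y_0\|_2^2\le b,\qquad \|F_j-q_j\|_2^2\le e^{-2^{j+1}}b,\qquad m:=\sum_j2^{-j}\|q_j\|_2^2\le4b.\tag{3}$$
The last bound uses $(e^{-s}-e^{-2s})^2/s\le\min\{s,1/s\}$, whose sum over a dyadic sequence is at most $4$.

We bound the tails of $y_j$ by the Maurey–Pisier rotation argument [16]. Let $\xi_\vartheta=\xi\cos\vartheta+\xi'\sin\vartheta$, where $\xi'$ is an independent copy of $\xi$. Choose $\vartheta_j\in(0,\pi/2)$ with $\cos\vartheta_j=e^{-\tau_j}$, so that $\vartheta_j^2\le2\tau_j$. Then
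$$y_j=-\mathbb E\Big[\int_0^{\vartheta_j}\langle\nabla F(\xi_\vartheta),\dot\xi_\vartheta\rangle\,d\vartheta\ \Big|\ \xi\Big].$$
The vectors $\xi_\vartheta$ and $\dot\xi_\vartheta$ are independent standard Gaussians. Jensen's inequality therefore gives
$$\mathbb E\cosh(2y_j)-1\le\mathbb Ee^{4\tau_j\|\nabla F\|^2}-1\le2^{j+2}b\,e^{2^j/16}.$$
Since $e^{2y}\le6(\cosh2y-1)$ for $y\ge1/2$,
$$\mathbb E[e^{y_j};\,y_j>2^{j-1}]\le24\cdot2^j\,b\,e^{-7\cdot2^j/16}.\tag{4}$$

Now define
$$v_0=\mathbb EF+\sum_j(q_j+2^{-j}q_j^2),\qquad Y=F-v_0,\qquad Z=y_0+\sum_j(F_j-q_j).$$
These series converge absolutely in $L^1$, so $v_0$ is a polynomial of degree at most $2k-2$. We have $Y\le Z$, $\mathbb EY=-m$, $\mathbb EZ=0$ and, by (3), $\mathbb EZ^2\le Cb$. Also
$$e^Y\le1+Z+Z^2+e^Y\mathbf 1_{\{Z>1\}}.\tag{5}$$

Let $A_j=\{F_j-q_j>2^{-j-2}\}$. By (3), $\nu(A_j)\le4^{j+2}e^{-2^{j+1}}b$, so almost surely only finitely many of these events occur. If none occurs, then $Z\le y_0+1/2$. If $A_j$ is the last to occur, apply $-q_i-2^{-i}q_i^2\le2^{i-2}$ for $i\le j$ to obtain $Y\le y_{j+1}+2^{j-1}$. Consequently
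$$\mathbb E[e^Y;Z>1]\le2\,\mathbb E[e^{y_0};y_0>\tfrac12]+\sum_je^{2^{j-1}}\Big(e^{2^j}\nu(A_j)+\mathbb E[e^{y_{j+1}};y_{j+1}>2^j]\Big).$$
By (4), the right side is at most $Cb$. Thus (5) gives $\mathbb Ee^Y\le1+Cb$.

Take $v=v_0-m$. Then $F-v$ is centered, and $\mathbb E\chi(F-v)=e^m\mathbb Ee^Y-1\le Cb$. ∎

### B. Finite-Sample CVaR Approximation

Our sampler is a form of balanced sampling [17], using the sub-isotropic random walk of Bansal and Garg [18] and Bansal [19]. The potential in the proof is of the kind used for fractional log-concavity [20].

**Lemma 4 (Balanced Sampling).** Let $\pi\in[0,1]^J$, and let $\mathcal V\subset\mathbb R^J$ be a subspace of dimension at most $N$, where $N\ge1$. There is a random $X\in[0,1]^J$ with fewer than $2N$ fractional coordinates such that $X-\pi\perp\mathcal V$ and
$$\ln\mathbb Ee^{\langle X-\pi,r\rangle}\le\frac12\sum_i\pi_i\chi(2r_i)\qquad\text{for all }r\in\mathbb R^J.$$

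*Proof.* Start at $\pi$. Suppose the current set $A$ of fractional coordinates has $|A|\ge2N$. Then $S=\mathbb R^A\cap\mathcal V^\perp$ has dimension at least $|A|/2$.

We claim that some $\Gamma\succeq0$ of trace one, with range in $S$, satisfies $\Gamma\preceq2\operatorname{diag}\Gamma$. Otherwise, strict separation from the positive semidefinite cone gives a matrix $G\succeq0$ on $\mathbb R^A$ with
$$y^\top Gy>2y^\top(\operatorname{diag}G)y\qquad\text{for all }y\in S\setminus\{0\}.$$
After a small perturbation, $G\succ0$. Its normalization to unit diagonal then has at least $|A|/2$ eigenvalues above $2$. This is impossible, since its trace is $|A|$.

Run Brownian motion with covariance $\Gamma$ until a fractional coordinate reaches $0$ or $1$, and repeat. The process stops after at most $J$ phases, at a point $X$.

Let $\Theta(z)=\prod_i(1+z_i(e^{2r_i}-1))^{1/2}$ and $a=2\nabla\ln\Theta$. In every phase,
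$$\langle\nabla^2\Theta,\Gamma\rangle=\tfrac14\Theta\,a^\top(\Gamma-2\operatorname{diag}\Gamma)a\le0.$$
By Itô's formula, $\Theta$ is a bounded supermartingale along the walk. Convexity of the exponential gives $\Theta(X)\ge e^{\langle X,r\rangle}$, while $\Theta(\pi)\le\exp(\frac12\sum_i\pi_i(e^{2r_i}-1))$. ∎

Given a partition into $M$ boxes and an integer $k$, let $V$ consist of the functions $v$ for which every $v\circ T_Q$ is a polynomial of degree at most $2k-2$. Thus $\dim V=M\binom{D+2k-2}{D}$. The next lemma assigns a particle budget $n_Q$ and a weight $w_Q$ to each box. In case (R) it caps the weights, as in truncated importance sampling [21].

**Lemma 5 (Allocation).** Under Assumption 3, there are a finite partition into boxes, an integer $k$, and positive numbers $n_Q,w_Q,w$ with the following properties. Write $\nu'=\sum_Qn_Qw_Q\nu_Q$ and $\bar\alpha=2\alpha+8w\ell$.

(a) We have $\sum_Qn_Q\le n/2$, $\dim V\le n/4$ and $w_Q\le w\le C\min\{1/n,\alpha/\ell\}$. The mass of $\nu'$ exceeds $\alpha$, and $\nu'=\nu$ in case (S).

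(b) Let $\lambda=\pm c_1\ell/(\alpha W)$, where $c_1>0$ is a small universal constant. For every 1-Lipschitz $\psi\ge0$ with $\nu'(\psi>0)\le\bar\alpha$, some $v\in V$ satisfies
$$\sum_Qn_Q\int\chi(2\lambda w_Q\psi-v)\,d\nu_Q\le C\ell.$$

(c) Every 1-Lipschitz $\phi$ satisfies $0\le\rho(\phi)-\rho_{\nu'}(\phi)\le CW$.

*Proof.* Both constructions below will satisfy
$$w_Qs_Q^2\le C\alpha KW^2/\ell.\tag{6}$$
To check this, we use that the bound on $w$ in (a) implies $w\ell/\alpha\le C\min\{1,t\}^2$.

*Construction for $\ln n<10D$.* Use the single box $\mathbb R^D$, with
$$n_Q=n/2,\qquad w_Q=w=2\min\{1/n,\alpha/\ell\}.$$
Here $n^{-1/D}\ge c$, so (6) follows from $\min\{1,t\}^2\le2Kt^2/(K+t)$.

Take the largest $k$ with $\dim V\le n/4$. Then $k\ge c\kappa$. This is immediate if $j:=2k\ge\Lambda$. Otherwise, maximality gives $n/4<(2eD/j)^j$, and hence
$$\Lambda\le j\ln(4eD/j)\le j\ln(4eD/\Lambda)+\Lambda/2.$$

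*Construction for $\ln n\ge10D$.* Here $K=\Lambda=D$. Put
$$k=D,\qquad\eta=e^{10}n^{-1/D}\le1,\qquad R=\sqrt{1+t/D}.$$
For $z\in\mathbb Z^D$, let $y_z=\|z\|_1/D$. Keep the cube $R(z+[-\frac12,\frac12)^D)$ if $\eta e^{y_z}\le1$. Divide each of its sides into $\lceil1/(\eta e^{y_z})\rceil$ equal parts, and give the resulting cubes the level $y_Q=y_z$.

The complement of $N\ge1$ lattice cubes can be partitioned into at most $2DN$ boxes. To see this, merge the unoccupied slabs along one axis into at most $2N$ boxes, and use induction on dimension within each occupied slab. Partition the complement of the kept cubes in this way, and give these *outer boxes* the level $y_Q=\ln(1/\eta)$.

Since $\sum_z(\eta e^{y_z})^{-D}\le(2.2/\eta)^D$, the total number of boxes satisfies $M\le(9/\eta)^D$. Therefore
$$\frac n{4M}\ge e^{6D},\qquad\dim V\le8^DM\le\frac n4.$$
Every box has $s_Q\le2R\eta e^{y_Q}$, and $y_Q\le\|\xi\|_1/(RD)+1/2$ for $\xi\in Q$. Jensen's inequality gives $\sum_Qp_Qe^{2y_Q}\le2e^3\le41$. Set
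$$n_Q=\frac n4\Big(\frac{p_Qe^{2y_Q}}{41}+\frac1M\Big),\qquad w=164\min\Big\{\frac1n,\frac\alpha\ell\Big\},\qquad w_Q=\min\Big\{\frac{p_Q}{n_Q},w\Big\}.$$
Then $\sum n_Q\le n/2$ and $p_Q/n_Q\le164/n$. In particular, $\nu'=\nu$ in case (S).

Suppose $y=y_Q\ge50$. Every $\xi\in Q$ has $\|\xi\|\ge R\sqrt D\,y/2$. Bound $p_Q$ by volume times maximal density for a cube. For an outer box, use Markov's inequality with $\mathbb Ee^{\|\xi\|^2/4}=2^{D/2}$. In both cases,
$$Mp_Q\le(13Re^y)^De^{-R^2Dy^2/16}\le e^{-(D+t)(y^2/16-y-3)}\le e^{-2t-2y}.$$
Since $w\ge164e^{-2t}/n$, it follows that
$$p_Q/n_Q\le4Mp_Q/n\le we^{-2y_Q}\qquad\text{whenever }y_Q\ge50.\tag{7}$$
Thus $w_Qs_Q^2\le CwR^2\eta^2$ for every box. This gives (6), because $\min\{1,t\}(D+t)\le2Dt$.

*Proof of (b).* By (6) and $w_Q\le C\alpha/\ell$, we have $|\lambda|w_Qs_Q\le Cc_1\sqrt K$. We claim that on each box there is an admissible $v$ with
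$$\int\chi(2\lambda w_Q\psi-v)\,d\nu_Q\le\frac{C\lambda^2w_Q^2s_Q^2}{K}\,\nu_Q(\psi>0).\tag{8}$$
If $K\le Ck$, apply Lemma 3 to $\psi\circ T_Q/s_Q$, whose gradient vanishes almost everywhere on its zero set. This covers the second construction.

In the first construction, $\nu(\psi>0)\le a:=18\max\{\alpha,\ell/n\}$. We have $a=18\alpha$ in case (S) and $a\le18/\sqrt n$ in case (R). Either way, $K\le C\max\{k,\ln(e/a)\}$. If $a\le1/2$ and $\ln(e/a)>k$, Lemma 1 gives (8) with $v=0$. Otherwise $K\le Ck$, and Lemma 3 applies.

Multiply (8) by $n_Q$ and sum. Using (6) and $\bar\alpha\le C\alpha$ proves (b).

*Proof of (c).* The lower bound follows from $\nu'\le\nu$. Call $Q$ *capped* if $p'_Q:=n_Qw_Q<p_Q$. This occurs only in case (R), and then $p_Q/p'_Q\le\ell/(n\alpha)\le e^{2t}$.

For a capped box, $a_Q:=\alpha/p'_Q$ is at most $n^{-1/2}$ in the first construction and at most $100^De^{-6D}\le e^{-D}$ in the second. Hence $a_Q\le1/2$ and $\ln(e/a_Q)\ge\Lambda/2$. In particular, the mass of $\nu'$ always exceeds $\alpha$, which completes (a).

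Let $q$ minimize $\Psi_{\nu'}$, with $\nu'(\phi>q)\le\alpha$. On a capped box, $\nu_Q(\phi>q)\le a_Q$. Lemmas 1 and 2 give
$$p_Q\,\nu_Q(\phi>\theta+b_Q)\le p'_Q\,\nu_Q(\phi>\theta)\qquad(\theta\ge q)\tag{9}$$
with $b_Q=Cs_Qt/\sqrt{\Lambda+t}$. We may alternatively take $b_Q=\operatorname{diam}Q$, since $\phi\le q$ somewhere on $Q$.

In the first construction, $b_Q\le CW$. In the second, a capped box has $y_Q<50$ by (7). If it is an outer box, or if $t\le D$, then $s_Q\le C\eta$ and again $b_Q\le CW$. Otherwise its diameter is at most $C\eta\sqrt t\le CW$.

Thus (9) holds on all boxes with a common shift $b\le CW$. Summing over $Q$ and integrating over $\theta\ge q$ gives $\Psi_\nu(q+b)\le\Psi_{\nu'}(q)+b$. ∎

We can now state the main result.

**Theorem 1 (Finite-Sample CVaR Bound).** Under Assumption 3, there is a random positive measure $\hat\nu=\sum_i\hat w_i\delta_{\xi_i}$ with at most $n$ atoms and with the following property. Its law depends only on $(n,D,\alpha,\delta)$, and for every $\sigma$-Lipschitz $\phi$,
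$$\mathbb P\big(|\rho_{\hat\nu}(\phi)-\rho(\phi)|\le C_0\sigma W\big)\ge1-\delta,$$
where $C_0$ is universal. In particular, $U=\rho_{\hat\nu}(\phi)+C_0\sigma W$ is a valid certificate. In case (S), the weights sum to one.

*Proof.* By scaling, take $\sigma=1$.

*Particles.* Cut the boxes of Lemma 5 into finitely many smaller boxes $E_i\subset Q(i)$, with Gaussian barycenters $\xi_i$, so that
$$\pi_i:=n_{Q(i)}\nu_{Q(i)}(E_i)\le1,\qquad\int\|\xi-\xi_i\|\,d\nu_{E_i}\le\alpha W.$$
This is possible for unbounded boxes too, since the mean Gaussian overshoot beyond $z>0$ is at most $1/z$.

Apply Lemma 4, with $\mathcal V$ formed by the vectors $(\int v\,d\nu_{E_i})_i$ for $v\in V$. Set $\hat w_i=X_iw_{Q(i)}$. Since $V$ contains each box indicator, $\hat\nu$ and $\nu'$ have equal mass. For the same reason $\sum X_i=\sum n_Q$, so there are at most $n/2+2\dim V\le n$ atoms.

Let $\tilde\nu=\sum_i\hat w_i\nu_{E_i}$. By (1), $|\rho_{\hat\nu}-\rho_{\tilde\nu}|\le W$. In view of Lemma 5(c), it remains to compare $\rho_{\tilde\nu}$ with $\rho':=\rho_{\nu'}$.

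*One threshold.* Choose $\theta_0$ with $\nu'(\phi>\theta_0)\le\bar\alpha\le\nu'(\phi\ge\theta_0)$. If the mass of $\nu'$ is at most $\bar\alpha$, set $\theta_0=-\infty$ instead.

Fix $\theta\ge\theta_0$, put $\psi=(\phi-\theta)_+$, and take $\lambda,v$ from Lemma 5(b). With $r_i=\int(\lambda w_{Q(i)}\psi-v/2)\,d\nu_{E_i}$, the moment constraints give
$$\langle X-\pi,r\rangle=\lambda\alpha\big(\Psi_{\tilde\nu}(\theta)-\Psi_{\nu'}(\theta)\big).$$
By Lemma 4 and Jensen's inequality, the exponential of this quantity has mean at most $e^{C\ell}$. Using both signs of $\lambda$, with $\varepsilon=CW$ we obtain
$$\mathbb P\big(|\Psi_{\tilde\nu}(\theta)-\Psi_{\nu'}(\theta)|>\varepsilon\big)\le2\delta^2.\tag{10}$$

If $\theta_0$ is finite, let $B=\{\phi\ge\theta_0\}$. Apply Lemma 4 with $r_i=-w_{Q(i)}\nu_{E_i}(B)/(2w)$. Since $e^{-y}-1\le-y/2$ on $[0,1]$, we get $\mathbb Ee^{-\tilde\nu(B)/(2w)}\le e^{-\bar\alpha/(4w)}$. Hence
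$$\mathbb P(\tilde\nu(B)\le\alpha)\le\delta^2.\tag{11}$$
Outside this event, $\Psi_{\tilde\nu}$ is nonincreasing on $(-\infty,\theta_0]$.

*All thresholds.* Let
$$[\theta_1,\theta_2]=\{\theta\ge\theta_0:\Psi_{\nu'}(\theta)\le\rho'+2\varepsilon\}.$$
This deterministic compact interval contains a minimizer $q$ of $\Psi_{\nu'}$. Let $\theta_3$ be its midpoint. Exclude the event in (11) and those in (10) at $q,\theta_1,\theta_2,\theta_3$. Their total probability is at most $9\delta^2\le\delta$.

Now $\Psi_{\tilde\nu}(q)\le\rho'+\varepsilon\le\Psi_{\tilde\nu}(\theta_2)$, and the same holds at $\theta_1$ unless $\theta_1=\theta_0$. Thus the convex function $\Psi_{\tilde\nu}$ attains its minimum on $[\theta_1,\theta_2]$. It is at most $\rho'+3\varepsilon$ on this interval, so for every $\theta$ in it,
$$\Psi_{\tilde\nu}(\theta)\ge2\Psi_{\tilde\nu}(\theta_3)-\Psi_{\tilde\nu}(2\theta_3-\theta)\ge\rho'-5\varepsilon.$$
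Therefore $|\rho_{\tilde\nu}-\rho'|\le5\varepsilon$. ∎

### C. Optimality of the Certificate

Following Bakhvalov [8], we test a certificate on random functions. Throughout this subsection, Assumption 3 holds. In the lemmas, $\sigma=1$ and a valid certificate is fixed.

Call $\Delta$ *forced* if some 1-Lipschitz $\phi$ has $\mathbb P(U\ge\rho(\phi)+\Delta)\ge1/6$. Write $\beta=\ell/(n\alpha)$.

**Lemma 6 (Coupling).** Suppose that random 1-Lipschitz functions $\phi_0,\phi_1$ satisfy the following.

- The function $\phi_0$ is independent of the seed $\omega$.
- Given $\omega$, the law of $\phi_1$ has a density with second moment at most $e^{\ell/2}$, relative to a reference law that does not depend on $\omega$.
- With probability at least $3/4$, the functions agree at all particles and $\rho(\phi_1)\ge\rho(\phi_0)+\Delta$.

Then $\Delta$ is forced.

*Proof.* Validity and Cauchy–Schwarz give $\mathbb P(U(\phi_1)<\rho(\phi_1))\le\delta^{1/4}$. Hence $U(\phi_0)\ge\rho(\phi_0)+\Delta$ with probability at least $3/4-\delta^{1/4}>1/6$. Now condition on $\phi_0$. ∎

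**Lemma 7 (Hidden Cones).** The quantity $c\,t\,n^{-1/D}/\sqrt{\Lambda+t}$ is forced.

*Proof.* For a set $\Xi$ and a radius $r$, put $\phi_\Xi=(r-\operatorname{dist}(\cdot,\Xi))_+$. Let $A$ be the union of the open $r$-balls about the particles.

*Suppose $t\ge26D$.* Then (R) holds, and $\alpha\le4\cdot100^De^{-2t}/n$. Take $r=\frac12\sqrt t\,(2n)^{-1/D}$. The reference law is that of $\phi_{\{y\}}$ with $y$ uniform in $B(0,\sqrt t/2)$. Let $\phi_0=0$, and obtain $\phi_1$ by conditioning on $y\notin A$. This event has probability at least $1/2$, so the density has second moment at most $2\le e^{\ell/2}$.

The ball $B(y,r/2)$ lies in $B(0,\sqrt t)$ and contains a cube of side $r/\sqrt D$. Its Gaussian mass is therefore at least
$$\frac{e^{-t/2}}{2n}\Big(\frac t{8\pi D}\Big)^{D/2}\ge\alpha.$$
Thus $\rho(\phi_1)\ge r/2$, and Lemma 6 applies.

*Suppose $t<26D$.* Choose
$$(\lambda_0,\lambda_1,\tau)=\begin{cases}\big(\frac\alpha{20},\ \frac\alpha{20}\min\{1,\sqrt\beta\},\ 1\big),&\beta\le64,\\[2pt] \big(0,\ \frac\ell{2n},\ \min\{D,\frac12\ln\beta\}\big),&\beta>64.\end{cases}$$
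In both cases,
$$c\le\frac{n\lambda_1^2}{\lambda_0+\lambda_1}\le\frac\ell2.\tag{12}$$
Put $p=c_2e^{-2\tau}/n$, where $c_2$ is a small universal constant, and define $r$ by $(1+D/(4r^2))^{-D/2}=p$.

Let $v_r$ be the volume of an $r$-ball. Take independent Poisson processes $\Xi_0,\Xi_1$ with Lebesgue intensities $\lambda_0/v_r$ and $\lambda_1/v_r$. Set
$$\phi_0=\phi_{\Xi_0},\qquad\phi_1=\phi_{\Xi_0\cup(\Xi_1\setminus A)}.$$
These functions agree at the particles. Use $\phi_{\Xi_0\cup\Xi_1}$ for the reference law. The density of a Poisson law of intensity $m_0$ relative to one of intensity $m_1$ has second moment $\exp\int(m_0-m_1)^2/m_1$. By (12), this is at most $e^{\ell/2}$.

The intersection of the $r$-balls about $\xi$ and $\zeta$ has relative volume
$$o(\xi,\zeta)\le\big(1-\|\xi-\zeta\|^2/(4r^2)\big)_+^{D/2}\le e^{-D\|\xi-\zeta\|^2/(8r^2)}.$$
Hence $\int o(\xi,\zeta)\,d\nu(\xi)\le p$ for every $\zeta$. Define
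$$S=\{\xi:\operatorname{dist}(\xi,\Xi_0)\ge r,\ \operatorname{dist}(\xi,\Xi_1)\le re^{-\tau/D}\}.$$
Then $\mathbb E\nu(S)=e^{-\lambda_0}(1-e^{-\lambda_1e^{-\tau}})\ge\lambda_1e^{-\tau}/2$.

The events $\xi\in S$ and $\zeta\in S$ are independent given the Poisson points in the intersection of their $r$-balls. Their conditional probabilities are constant when that intersection contains no points. Their covariance is therefore at most $(\lambda_0+\lambda_1)o(\xi,\zeta)$, which gives $\operatorname{Var}\nu(S)\le(\lambda_0+\lambda_1)p$.

Remove from $S$ the $r$-balls centered in $\Xi_1\cap A$. The expected Gaussian mass removed is at most $\lambda_1np$. By (12) and the inequalities of Chebyshev and Markov, for small $c_2$ the remaining set $S'$ satisfies
$$\nu(S')\ge\lambda_1e^{-\tau}/4$$
with probability at least $0.9$. On $S'$ we have $\phi_0=0$ and
$$\phi_1\ge\Delta_0:=r(1-e^{-\tau/D})\ge\frac{\tau p^{1/D}}{4\sqrt{\min\{D,2\ln(1/p)\}}}\ge\frac{c\,\tau\,n^{-1/D}}{\sqrt{\Lambda+t}}.$$

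If $\beta>64$, then $\phi_0=0$, $\nu(S')\ge\alpha$ and $\tau\ge ct$. The CVaR gap is at least $\Delta_0$, as required.

If $\beta\le64$, then $\mathbb E\nu(\phi_1>0)\le\alpha/10$, so $\nu(\phi_1>0)\le\alpha$ with probability at least $0.9$. On that event, $\rho(\phi_i)=\alpha^{-1}\int\phi_i\,d\nu$ for both functions. Since $\phi_1\ge\phi_0$, the gap is at least $\Delta_0\nu(S')/\alpha\ge ct\Delta_0$. Lemma 6 applies in both cases. ∎

High dimensions require a random polynomial hidden in a spherical cap. The interpolant $F_P$ below comes from the Schur product technique of Vybíral [22], applied to deterministic quadrature in [23].

**Lemma 8 (Hidden Polynomial).** In case (S), if $\ln n<D/1200$, then $c\sqrt{\beta/K}$ is forced.

*Proof.* Here $\alpha\ge1/n$ and $\kappa+\ln(e/\alpha)\le3K$. Let $\mu$ be the uniform law on the unit sphere. Put $j=\lceil20\kappa\rceil$. Since $j\le21\ln n$, we have $\ln(D/j)\ge\frac12\ln(eD/\ln n)$. Therefore
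$$\iint\langle z,z'\rangle^{2j}\,d\mu\,d\mu=\prod_{i<j}\frac{2i+1}{D+2i}\le(j/D)^j\le n^{-10}.\tag{13}$$

*The cap.* Choose $0\le a_1<a_2$ with $\mu(z_1>a_1)=\alpha/2$ and $\mu(z_1>a_2)=\alpha/4$. The standard bound $\mu(z_1>a)\le e^{-Da^2/2}$ gives $a_2\le\tau:=\sqrt{2\ln(4/\alpha)/D}\le1/4$.

The density $m(a)\propto(1-a^2)^{(D-3)/2}$ of $z_1$ satisfies $|(\ln m)'|\le3D\tau$ on $[0,2\tau]$. Since $1/(3D\tau)\le\tau$, it follows that $\alpha/2\ge m(a_1)/(3eD\tau)$. Also $\alpha/4\le(a_2-a_1)m(a_1)$, so $a_2-a_1\ge c/(D\tau)$.

A linear ramp between these levels gives a $C\sqrt{DK}$-Lipschitz function $b$ with values in $[0,1]$, such that $\mu(b>0)=\alpha/2$ and $\mu(b=1)=\alpha/4$. Rotate $b$ uniformly at random. With probability at least $0.95$, at most $10n\alpha$ particle directions lie in $\{b>0\}$.

*The polynomial.* For a matrix $G$ on $(\mathbb R^D)^{\otimes j}$, let $F_G(z)=\langle z^{\otimes j},Gz^{\otimes j}\rangle$. Let $P$ project onto the span of the $z_i^{\otimes j}$, where $z_i$ ranges over the particle directions in the cap. If there are more than $10n\alpha$ of them, set $P=0$.

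Then $0\le F_P\le1$, and $F_P=1$ at those directions outside the exceptional case. The function $F_P$ is $2\sqrt j$-Lipschitz, because $\|z^{\otimes j}-z'^{\otimes j}\|^2\le j\|z-z'\|^2$. By Cauchy–Schwarz and (13),
$$\int F_P\,d\mu\le\|P\|_{\rm HS}\,n^{-5}\le\alpha/16.\tag{14}$$

Let $G$ have independent standard Gaussian entries. Call $z$ *regular* if
$$|F_G(z')-F_G(z)|\le17\sqrt{jD}\,\|z'-z\|\qquad\text{for all }z'.$$
We claim that each fixed $z$ is regular with probability at least $1-e^{-D}$.

The increments satisfy $\mathbb E(F_G(z')-F_G(z''))^2\le2j\|z'-z''\|^2$. Sudakov–Fernique comparison with a linear Gaussian process, followed by Gaussian concentration [15], gives
$$\mathbb P\Big(\sup_{\|z'-z\|\le s}|F_G(z')-F_G(z)|>3s\sqrt{2jD}\Big)\le2e^{-2D}.$$
Take a union bound over the at most $D$ dyadic radii in $[1/(8j),2]$. With probability at least $1-e^{-D}$, all difference quotients at distances at least $1/(8j)$ are bounded by $6\sqrt{2jD}$.

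For smaller distances, follow a great circle $z_\vartheta$ through $z$. The quotient
$$\frac{F_G(z_\vartheta)-F_G(z)}{2\sin(\vartheta/2)}$$
is a trigonometric sum with frequencies at most $2j$. By Bernstein's inequality, its derivative is bounded by $2j$ times its maximum modulus. It thus retains half that maximum within angle $1/(4j)$ of a maximizer. This arc contains a point at distance at least $1/(8j)$ from $z$. Since $12\sqrt2<17$, the claim follows.

*The coupling.* Define
$$F^\flat(z)=\min_{z'}\{F(z')+19\sqrt{jD}\,\|z-z'\|\}.$$
With $\epsilon=\sqrt\beta/5$, put
$$H_0=b\,\Phi(F_G^\flat),\qquad H_1=b\,\Phi(F_{G-\epsilon P}^\flat+\epsilon).$$
Let $\varrho$ be the radial ramp that rises from $0$ at radius $\sqrt D/4$ to $1$ at radius $\sqrt D/2$. Then $\int\varrho\,d\nu\ge1/2$. For a small universal $c$, the functions
$$\phi_i(\xi)=cK^{-1/2}\varrho(\xi)H_i(\xi/\|\xi\|)$$
are 1-Lipschitz. The reference law for $\phi_1$ is obtained by replacing $G-\epsilon P$ with $G$. The density then has second moment at most $e^{10n\alpha\epsilon^2}\le e^{\ell/2}$.

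At regular points,
$$H_0=b\,\Phi(F_G),\qquad H_1=b\,\Phi\big(F_G+\epsilon(1-F_P)\big)\ge H_0.$$
By Markov's inequality and a union bound, the following hold together with probability at least $3/4$:

- the cap contains at most $10n\alpha$ particle directions, and all are regular;
- the irregular set has measure at most $20e^{-D}$;
- $\mu(b=1,\ |F_G|>3)\le\alpha/16$.

On this event, $\phi_0$ and $\phi_1$ agree at all particles. By (14), the set $\{b=1,\ F_P\le1/2,\ |F_G|\le3\}$ has measure at least $\alpha/16$. Thus
$$\int(H_1-H_0)\,d\mu\ge\frac{\Phi'(4)}{32}\epsilon\alpha-40e^{-D}\ge c\epsilon\alpha,$$
because $\epsilon\alpha\ge1/(5n)$ and $e^{-D}\le n^{-1200}$. Both functions are nonnegative and vanish outside a set of mass $\alpha/2$. Their CVaR gap is therefore at least $c\epsilon/\sqrt K$, and Lemma 6 applies. ∎

**Theorem 2 (Matching Lower Bound).** Under Assumption 3, for every valid $n$-particle certificate there is a $\sigma$-Lipschitz $\phi$ such that
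$$\mathbb P\big(U\ge\rho(\phi)+c\sigma W\big)\ge1/6.$$

*Proof.* If $\ln n\ge D/1200$, then $K\ge c\Lambda$. The same holds in case (R), where $\alpha<n^{-1/2}$. Lemma 7 covers both situations. In the remaining case, use Lemma 8 and $W\le\sqrt{\beta/K}$. ∎

Since $1/6>\delta$, Theorems 1 and 2 show that the smallest overestimate that can be guaranteed with confidence $1-\delta$ has order $\sigma W$.

### D. Tractable Probabilistic CBF Optimization

The filter chooses its input after seeing the particles. We therefore need the certificate to hold simultaneously over $\mathcal U$.

**Corollary 1 (All Control Inputs).** Let Assumptions 1 and 2 hold, with $D\ge1$, $n\ge4$, $0<\alpha<1$ and $0<\delta\le0.1$. Suppose that $\ell':=\ell+n_u\ln(3n^2)\le n\alpha$. Construct $\hat\nu$ and $W'$ using $\ell'$ in place of $\ell$, and put
$$m=C_0\sigma W'+\frac{L_hu_{\max}}{n^2}\Big(\|g(\mu_x)\|_{\rm op}+L_g\sqrt{\operatorname{tr}\Sigma_x/\alpha}+\rho_{\hat\nu}(\|g(x)\|_{\rm op})\Big).$$
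With probability at least $1-\delta$, we have $|\rho_{\hat\nu}(\phi_u)-\rho(\phi_u)|\le m$ for all $u\in\mathcal U$.

*Proof.* The set $\mathcal U$ has a $u_{\max}/n^2$-net of at most $(3n^2)^{n_u}$ points. Apply Theorem 1 on this net and take a union bound. To pass to other inputs, use
$$|\phi_u-\phi_{u'}|\le L_h\|g(x)\|_{\rm op}\|u-u'\|$$
and the monotonicity and sublinearity of CVaR. Finally, Cauchy–Schwarz gives $\rho(\|x-\mu_x\|)\le\sqrt{\operatorname{tr}\Sigma_x/\alpha}$. ∎

**Problem 1.** Given these particles and a nominal input $u_{\rm des}$, solve
$$\begin{aligned}\min_{u\in\mathcal U,\ \theta,\ \{s_i\}}\quad&\|u-u_{\rm des}\|^2\\ \text{s.t.}\quad&\theta+\frac1\alpha\sum_i\hat w_is_i+m\le0,\\ &s_i\ge\phi_u(\xi_i)-\theta,\qquad s_i\ge0.\end{aligned}$$

The weights are positive, so this problem is convex whenever $\mathcal U$ is convex. It is a quadratic program when $h$ is affine and $\mathcal U$ is a polytope.

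On the event in Corollary 1, every feasible input satisfies $\mathbb P(\Delta h\le0)\ge1-\alpha$, and every input with $\operatorname{CVaR}_\alpha(\Delta h)\le-2m$ is feasible. Neither the fresh verification sample of [1, Remark 2] nor the separability of [1, Corollary 1] is needed.

## IV. Comparison with Existing Certificates

Under Assumption 3, the rate (2) has the following orders. In case (R), $t\asymp\ln(e\ell/(n\alpha))$.

| | $D\le\ln n$ | $D\ge\ln n$ |
|---|---|---|
| (S) | $n^{-1/D}\sqrt{\dfrac{\ell}{Dn\alpha}}$ | $\sqrt{\dfrac{\ell}{n\alpha\,[\ln(e/\alpha)+\ln n/\ln(eD/\ln n)]}}$ |
| (R) | $\dfrac{t\,n^{-1/D}}{\sqrt{D+t}}$ | $\dfrac{t}{\sqrt{\ln(e/\alpha)}}$ |

Let $\varepsilon_n=\sqrt{\ln(2/\delta)/(2n)}<\alpha$. By [1, Corollary 2], the bound of [1, Theorem 2] equals
$$C_{\rm tail}+\frac{\varepsilon_n}\alpha Z_n+\Big(1-\frac{\varepsilon_n}\alpha\Big)\widehat{\operatorname{CVaR}}_{\alpha-\varepsilon_n},$$
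where $Z_n$ is the sample maximum. Fix $\alpha$ and $\delta$, and let the increment be $\mathcal N(0,\sigma^2)$. Then $Z_n\sim\sigma\sqrt{2\ln n}$ in probability, and the sample CVaR is within $O_{\mathbb P}(n^{-1/2})$ of the true $\operatorname{CVaR}_\alpha$. The overestimate is therefore
$$(1+o_{\mathbb P}(1))\,\frac\sigma\alpha\sqrt{\frac{\ln(2/\delta)\ln n}{n}}.$$
For a three-state system such as the robot in [1], we have $D\le6$. In case (S), Theorem 1 then gives an overestimate of at most $C\sigma n^{-2/3}\sqrt{\ell/\alpha}$.

No refinement based only on i.i.d. values can reach this rate. Shift the Gaussian increment by $\sigma\sqrt{\ell/(2n)}$. The likelihood ratio of the two sample laws has second moment $e^{\ell/2}$. By Cauchy–Schwarz, any valid bound computed from those values overestimates by at least this shift with probability at least $1-\delta^{1/4}$.

These comparisons concern orders. The constant $C_0$ from our proof is large, and we claim no numerical gain at the budget $n=500$ used in [1].

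**Remark 1.** Our proofs do not use [1, Lemma 3], which is false as stated. A Bernoulli($\epsilon$) variable is sub-Gaussian with parameter $1/2$ and has tail integral $\epsilon$ above zero. For $\epsilon<1/2$, this exceeds the asserted bound $\epsilon/(2\sqrt{2\ln(1/\epsilon)})$.

## V. Conclusion

For Lipschitz barrier increments under Gaussian uncertainty, and in the range of Assumption 3, the optimal margin of a non-adaptive $n$-particle CVaR certificate is $\sigma W$ up to universal constants. A weighted sample CVaR attains this order and keeps the safety filter convex.

The particles do not depend on the dynamics and can be generated offline, but we prove no polynomial bound on the cost of generating them. Efficient generation, practical constants, adaptive particle placement and confidence levels outside Assumption 3 remain open.

## References

[1] K. Echigo, D. E. J. van Wijk, P. Mestres, E. Daş, J. W. Burdick, A. D. Ames, "Probabilistic control barrier functions for systems with state estimation uncertainty using sub-Gaussian concentration," arXiv:2604.08831, 2026.

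[2] P. Thomas, E. Learned-Miller, "Concentration inequalities for conditional value at risk," ICML, 2019.

[3] Prashanth L. A., S. P. Bhat, "A Wasserstein distance approach for concentration of empirical risk estimates," arXiv:1902.10709.

[4] Z. Mhammedi, B. Guedj, R. C. Williamson, "PAC-Bayesian bound for the conditional value at risk," arXiv:2006.14763.

[5] S. Agrawal, W. M. Koolen, S. Juneja, "Optimal best-arm identification methods for tail-risk measures," arXiv:2008.07606.

[6] D. Bartl, S. Eckstein, "Optimal nonparametric estimation of the expected shortfall risk," arXiv:2405.00357.

[7] Z. He, X. Wang, "Convergence analysis of quasi-Monte Carlo sampling for quantile and expected shortfall," arXiv:1706.00540.

[8] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," 1959; English translation in *J. Complexity*, 2015.

[9] R. J. Kunsch, D. Rudolf, "Optimal confidence for Monte Carlo integration of smooth functions," arXiv:1809.09890.

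[10] R. Leluc, F. Portier, J. Segers, A. Zhuman, "Speeding up Monte Carlo integration: Control neighbors for optimal convergence," arXiv:2305.06151.

[11] G. Migliorati, F. Nobile, "Stable high-order randomized cubature formulae in arbitrary dimension," arXiv:1812.07761.

[12] E. Bandoni, C. Robert, J. Stoehr, "Rate-optimal randomised kernel quadrature," arXiv:2605.18134, 2026.

[13] P. Bizeul, B. Klartag, "Entropy and learning of Lipschitz functions under log-concave measures," arXiv:2509.10355.

[14] R. T. Rockafellar, S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, 2000.

[15] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[16] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," Lecture Notes in Math. 1206, 1986.

[17] J.-C. Deville, Y. Tillé, "Efficient balanced sampling: The cube method," *Biometrika*, 2004.

[18] N. Bansal, S. Garg, "Algorithmic discrepancy beyond partial coloring," STOC, 2017.

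[19] N. Bansal, "On a generalization of iterated and randomized rounding," STOC, 2019.

[20] Y. Alimohammadi, N. Anari, K. Shiragur, T.-D. Vuong, "Fractionally log-concave and sector-stable polynomials: Counting planar matchings and more," STOC, 2021.

[21] E. L. Ionides, "Truncated importance sampling," *J. Comput. Graph. Statist.*, 2008.

[22] J. Vybíral, "A variant of Schur's product theorem and its applications," *Adv. Math.*, 2020.

[23] A. Hinrichs, D. Krieg, E. Novak, J. Vybíral, "Lower bounds for the error of quadrature formulas for Hilbert spaces," arXiv:2004.00274.
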